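# Distributed Change Detection with Short Messages over Randomly Mixing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study change-point detection by $N$ sensors without a fusion center. In every round each sensor broadcasts $B$ bits and hears one uniformly random sensor. Let $\gamma\to\infty$ be the required average run length, and put $\lambda=\log_2\ln\gamma$. We assume known pre- and post-change laws with finite $\chi^2$-divergence, and $(\ln\gamma)^8\le N\le\exp((\ln\gamma)^{o(1)})$. For $B\gg\lambda$ we give a procedure with delay at most $(\frac12+o(1))\lambda^2$, counted from the time when $N/\ln\gamma$ sensors have changed. We prove that this delay is optimal, including the constant, among all procedures with $B\le\frac1{20}\log_2N$, provided that $\log N\gg\lambda\log\lambda$. Without the last condition the lower bound loses at most a factor $O(\log\lambda)$. In comparison, unlimited messages give optimal delay $(1+o(1))\lambda$, and $(1-\varepsilon)\lambda$ bits force a delay that is at least a power of $\ln\gamma$.

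## 1 Introduction

Sensors that watch for an abrupt change often have to decide locally, from short exchanges with their neighbors. Liu, Zhang and Xie [13] proposed running average consensus on the local CUSUM statistics. On a fixed, known network, they showed that this reduces the delay by nearly a factor $N$ as the false alarm rate tends to zero. Their first motivating application is a vehicular network, where the neighbors keep changing.

Changing neighbors create a statistical difficulty. A sensor that keeps receiving alarming reports does not know whether they come from many sensors or from a few whose evidence is circulating. For example, if two affected sensors hear only each other, the average of their CUSUM statistics grows as fast as the average over a fully affected network. Such closed groups are unlikely, but they can be far more likely than the permitted false alarm rate. A fast procedure must therefore verify that its evidence comes from distinct sensors, using messages too short to list them.

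We determine the cost of this verification in the standard random gossip model. Let $\gamma$ be the required average run length and $\lambda=\log_2\ln\gamma$. Under the assumptions of Section 3, the optimal delay with unlimited messages is asymptotic to $\lambda$. If $\lambda\ll B\le\frac1{20}\log_2N$ and $\log N\gg\lambda\log\lambda$, the optimal delay with $B$-bit messages is
$$
\left(\tfrac12+o(1)\right)\lambda^2 .
$$
The procedure that attains it needs no identifiers and allows asynchronous changes at an unknown set of at least $N/\ln\gamma$ sensors. The lower bound allows identifiers, shared randomness, unlimited memory and any amount of preparation before the change. Its main step shows that, in this regime, what a sensor hears in $D$ rounds can be reproduced by a closed group of about $2^{\sqrt{2D}}$ sensors, although up to $2^D$ sensors contributed to it.

### 1.1 Related work

Procedures with a fusion center include the one-shot scheme [8] and the sum of local CUSUM statistics [15]. Consensus versions without a fusion center appear in [4, 13]. The work closest to our setting concerns random networks. Bajović et al. [3] showed that rare periods of poor connectivity can limit the error exponent of running consensus. Li et al. [12] analyzed a gossip procedure for Bayesian change detection. These papers study particular procedures with $N$ fixed. Our lower bound also exploits rare contact patterns, but it applies to every procedure, and $N$ grows with $\gamma$.

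The contact model is the pull model of [9]. Gossip averaging [10] and duplicate-insensitive sketches [6, 16] aggregate quickly with high probability. Their standard guarantees reach error probability $1/\gamma$ only when the running time or the message length is of order $\ln\gamma$. Deterministic approximate counting of distinct elements is known to need large memory in data streams [1, 5]. Those bounds concern worst-case inputs, whereas our procedure needs to be fast only for typical contacts.

We borrow two algorithmic ideas. Alternating a selective round with rounds of copying is familiar from majority and plurality protocols [2, 7]. Reusing one small sample for many bounded-memory subcomputations is familiar from derandomization [17, 19].

### 1.2 Background

Let $\mathcal P_1\ne\mathcal P_2$ be fixed laws with densities $f_1,f_2$. Write $L=\ln(f_2/f_1)$ and $I=\int Lf_2$. A single sensor with average run length $\gamma$ has optimal delay $(1+o(1))\ln\gamma/I$ [14]. Throughout, $\log$ has base 2 and
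$$
\Lambda=\ln\gamma,\qquad \lambda=\log\Lambda,\qquad n=\log N .
$$
The notation $a\gg b$ means $a/b\to\infty$.

## 2 Distributed label-merging detection procedure

Sensor $u\in\{1,\dots,N\}$ observes $x_u^t$ in round $t=1,2,\dots$. The observations are independent. They have law $\mathcal P_1$ for $t<\tau_u$ and law $\mathcal P_2$ for $t\ge\tau_u$, where $\tau_u\le\infty$ is deterministic and unknown.

In round $t$, sensor $u$ makes its observation and broadcasts a message in $\Sigma=\{0,1\}^B$, where $B\ge1$. It then receives the message of sensor $\sigma(u,t)$ and may raise an alarm. The contacts $\sigma(u,t)$ are independent and uniform on $\{1,\dots,N\}$, and they are independent of all other randomness. The receiver learns only the message, and the sender does not learn who heard it.

In a general *procedure*, messages and alarms may depend on $u$, $t$, the sensor's own observations, the messages it has received, and private or shared random choices. Let $T_v$ be the first alarm time of sensor $v$. Sensors continue to communicate after an alarm.

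Our procedure uses the parameters
$$
k=\lceil\lambda\rceil,\qquad c=-\log\int\sqrt{f_1f_2},\qquad \ell=\lceil(2k+9)/c\rceil .
$$
Each sensor holds either a binary word or nothing, and broadcasts what it holds. There are two kinds of communication rounds.

- In a *copy round*, a sensor that holds nothing adopts the word it hears, if any. The other sensors keep their words.
- In a *merge round*, a sensor that holds one of the words $w0,w1$ and hears the other replaces its word by $w$. Every other sensor discards its word.

A *run* consists of three steps.

1. Each sensor sums $L$ over $\ell$ new observations. If the sum exceeds zero, the sensor is *positive* and draws a uniform label from $\{0,1\}^k$ as its word. Otherwise it holds nothing. Then $k+2$ copy rounds follow.
2. For $j=k,k-1,\dots,1$, there is one merge round followed by $j+2$ copy rounds.
3. After $k$ further copy rounds, every sensor that holds the word of length zero raises an alarm.

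Holding $w$ proves that every label beginning with $w$ was drawn by a positive sensor. An alarm therefore proves that $2^k$ distinct sensors were positive, whatever the contacts were.

A run lasts $R=k^2/2+O(k)$ rounds and needs $k+1$ bits per message. For $B\ge k+1$, put $M=\lfloor B/(k+1)\rfloor$ and start a new run every $\lceil R/M\rceil$ rounds. At most $M$ runs are then active at once.

## 3 Theoretical analysis of ARL and EDD

Fix any nonempty set $S$ of sensors and let $T=\min_{v\in S}T_v$. A singleton gives a local decision, and the whole network gives the global alarm of [13]. All results hold for every $S$.

Under $\mathbb P_\infty$ no sensor changes. Under $\mathbb P_\nu$ all sensors change in round $\nu+1$. The average run length and Pollak's expected detection delay [18] are
$$
\mathrm{ARL}=\mathbb E_\infty T,\qquad \mathrm{EDD}=\sup_{\nu\ge0}\mathbb E_\nu[T-\nu\mid T>\nu],
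$$
where the supremum runs over those $\nu$ with $\mathbb P_\infty(T>\nu)>0$. Let $\mathcal F_\nu$ be the history of the network through round $\nu$. We let $\gamma\to\infty$ and make two assumptions throughout.

1. $\mathcal P_2$ is absolutely continuous with respect to $\mathcal P_1$, and $\rho=\int f_2^2/f_1<\infty$. The sub-Gaussian assumption of [13] implies this.
2. $N\ge\Lambda^8$ and $\log N=\Lambda^{o(1)}$.

The first two theorems concern our procedure. All proofs are in the appendix.

**Theorem 1 (Lower bound for ARL).** *For large $\gamma$, the label-merging procedure has $\mathrm{ARL}\ge\gamma$. This also holds for every fixed sequence of contacts.*

**Theorem 2 (Upper bound for EDD).** *Let $B\ge k+1$. Suppose that at least $N/\Lambda$ sensors have $\tau_u\le\nu+1$. Then the label-merging procedure satisfies*
$$
\mathbb E[(T_v-\nu)^+\mid\mathcal F_\nu]\le\Big(1+\frac1M+o(1)\Big)\frac{\lambda^2}{2},
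$$
*uniformly in $v$, $\nu$, the history and the change times. In particular, the same bound holds for $\mathrm{EDD}$.*

Our main result is the converse.

**Theorem 3 (Lower bound for EDD).** *Let $B\le n/20$ and put $\kappa=20\lambda\log\lambda/n$. Every procedure with $B$-bit messages and $\mathrm{ARL}\ge\gamma$ satisfies*
$$
\mathrm{EDD}\ge(1-o(1))\frac{\lambda^2}{2(1+\kappa)} .
$$

Let $\mathrm{EDD}^*$ be the infimum of $\mathrm{EDD}$ over all procedures with the given message length and $\mathrm{ARL}\ge\gamma$. The three theorems give the following.

**Corollary 1 (Optimal delay).** *If $\lambda\ll B\le n/20$ and $n\gg\lambda\log\lambda$, then*
$$
\mathrm{EDD}^*=\left(\tfrac12+o(1)\right)(\log_2\ln\gamma)^2 .
$$
*If only $\lambda+2\le B\le n/20$ is assumed, then $\Omega(\lambda^2/\log\lambda)\le\mathrm{EDD}^*\le(1+o(1))\lambda^2$.*

The leading constant does not depend on $\mathcal P_1$ or $\mathcal P_2$. Much shorter and much longer messages behave differently.

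**Proposition 1.** *(a) For large $\gamma$ and every $B$,*
$$
\mathrm{EDD}^*\ge\frac1{26}\sqrt{\frac{\Lambda}{2^B\ln N}} .
$$
*(b) With unlimited messages, $\mathrm{EDD}^*=(1+o(1))\lambda$.*

## 4 An example

Take $N=\lceil2^{\lambda^2}\rceil$, which satisfies Assumption 2 and $n\gg\lambda\log\lambda$. For fixed $\varepsilon\in(0,1)$, the results above give the following comparison.

| Messages | Optimal delay |
|---|---|
| None (local decision) | $(1+o(1))\ln\gamma/I$ |
| At most $(1-\varepsilon)\lambda$ bits | at least $(\ln\gamma)^{\varepsilon/2-o(1)}$ |
| $\lceil\lambda\rceil+1$ bits | between $(\frac12-o(1))\lambda^2$ and $(1+o(1))\lambda^2$ |
| $\lambda\ll B\le\lambda^2/20$ | $(\frac12+o(1))\lambda^2$ |
| Unlimited | $(1+o(1))\lambda$ |

The first transition occurs at about $\lambda$ bits, the length of one CUSUM value of size $\ln\gamma$ rounded to an integer. The quadratic delay comes from not knowing the contacts. If they followed a known hypercube schedule, the positive sensors in a group of $2^k$ could be counted in $k$ rounds with $(k+1)$-bit messages. These comparisons are asymptotic, and we make no claim for moderate $\gamma$.

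## 5 Conclusion

In the regime of Corollary 1, the need to avoid counting evidence twice raises the optimal delay from $\lambda$ to $\lambda^2/2$, and label merging attains this delay. Three cases remain open. For $N$ polynomial in $\ln\gamma$ and $\lambda+2\le B\le n/20$, our bounds differ by a factor $O(\log\lambda)$. Theorem 3 does not cover messages longer than $n/20$ bits. It also does not cover two-way exchanges, in which a sensor knows who received its message.

## Appendix

We first prove four lemmas for the lower bounds. Throughout, $\gamma$ is sufficiently large.

Consider an arbitrary procedure in the $D$ rounds after round $\nu$, and renumber these rounds $1,\dots,D$. Let $\mathcal G$ consist of $\mathcal F_\nu$ and all the procedure's random choices, past and future. Once $\mathcal G$ and the observations are fixed, the round-$t$ message of sensor $u$ is a deterministic function
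$$
F_{u,t}(m_1,\dots,m_{t-1})
$$
of the messages it has received in the window. Its alarm decisions are deterministic in the same way. The *real execution* is the one produced by the random contacts $\sigma$.

A *chamber* is a set $U$ of sensors together with contacts $U\times\{1,\dots,D\}\to U$. Its size is $|U|$. It *imitates* $v\in U$ if, under these contacts, $v$ receives the same $D$ messages as in the real execution.

**Lemma 1.** *Let $K,D\ge1$ be integers with $20KD\ln N\le\Lambda$. Suppose that for every family $(F_{u,t})$, with probability at least $1-\varepsilon$ over the contacts, every sensor is imitated by some chamber of size at most $K$. Then $\mathrm{ARL}\ge\gamma$ implies*
$$
\mathrm{EDD}\ge\big(1-\varepsilon-N^{-1}-2D\gamma^{-1/2}\big)D .
$$

*Proof.* As in [11], there is a $\nu$ with $\mathbb P_\infty(T>\nu)>0$ and
$$
\mathbb P_\infty(T\le\nu+D\mid T>\nu)\le2D/\gamma. \tag{1}
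$$
Otherwise, considering $\nu=0,D,2D,\dots$ would give $\mathbb E_\infty T\le\gamma/2$.

Fix a value of $\mathcal G$ for which $T>\nu$ and
$$
\mathbb P_\nu(T\le\nu+D\mid\mathcal G)\ge\varepsilon+N^{-1}. \tag{2}
$$
With conditional $\mathbb P_\nu$-probability at least $1/N$, the observations are then such that some chamber of size at most $K$ makes a sensor in $S$ alarm. There are at most $N^{3KD}$ chambers of this size. Hence one fixed chamber does so with probability at least $N^{-1-3KD}$.

This event depends on at most $KD$ observations. By the Cauchy–Schwarz inequality, its conditional $\mathbb P_\infty$-probability is at least $N^{-2-6KD}\rho^{-KD}$. Independently, the random contacts agree with the chamber with probability at least $N^{-KD}$. Since $N\ge\rho$,
$$
\mathbb P_\infty(T\le\nu+D\mid\mathcal G)\ge N^{-10KD}\ge\gamma^{-1/2}.
$$
By (1) and Markov's inequality, (2) holds with probability at most $2D\gamma^{-1/2}$ given $T>\nu$. The law of $\mathcal G$ is the same under $\mathbb P_\nu$ and $\mathbb P_\infty$. Therefore
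$$
\mathbb P_\nu(T\le\nu+D\mid T>\nu)\le\varepsilon+N^{-1}+2D\gamma^{-1/2},
$$
which proves the lemma. ∎

For Lemmas 2–4, assume $B\le n/20$. Fix $\delta\in(0,1)$ and a family $(F_{u,t})$, and put
$$
D=\Big\lfloor\frac{(1-\delta)\lambda^2}{2(1+\kappa)}\Big\rfloor,\qquad
r=\big\lceil\sqrt{\lambda\log n}\,\big\rceil,\qquad
J=D2^r,\qquad a=\log(2Jn).
$$
Assumption 2 gives $n\ge8\lambda$ and $\log n=o(\lambda)$. Consequently
$$
r=o(\lambda),\qquad a=(1+o(1))r,\qquad D,\ J,\ n,\ 3^r\le2^{o(\lambda)}\le N^{o(1)}. \tag{3}
$$
All error terms below are uniform in $(F_{u,t})$.

Let $\mu_t$ be the empirical distribution of the $N$ messages sent in round $t$ of the real execution. For distributions $\pi_1,\dots,\pi_{t-1}$ on $\Sigma$, let $\Phi_t(\pi)$ be the law of $F_{u,t}(m_1,\dots,m_{t-1})$ when $u$ is uniform and $m_s\sim\pi_s$, all independently.

**Lemma 2.** *Put $\zeta=8JD2^B(\ln N)/N$. With probability $1-o(1)$, the real execution has both of the following properties.*

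*(i) $\mu_t(m)\le(1+1/J)\Phi_t(\mu)(m)+\zeta$ for all $t\le D$ and $m\in\Sigma$.*

*(ii) For each sensor there is at most one round $s$ in which it receives a message $m$ with $\mu_s(m)<N^{-0.6}$.*

*Proof.* (i) Suppose that in round $s$ sensor $u$ receives entry number $\sigma(u,s)$ of the *sorted* list of the $N$ messages. This does not change the joint law of the messages sent and received.

Fix a deterministic sequence $\pi_1,\dots,\pi_D$ of empirical distributions of $N$ messages. Let $\pi_s[i]$ be entry $i$ of the sorted list with distribution $\pi_s$. The sum
$$
Z=\sum_u\mathbf 1\big\{F_{u,t}\big(\pi_1[\sigma(u,1)],\dots,\pi_{t-1}[\sigma(u,t-1)]\big)=m\big\}
$$
has independent terms and mean $N\Phi_t(\pi)(m)$. Markov's inequality applied to $(1+1/J)^Z$ gives
$$
\mathbb P\big(Z>(1+1/J)\mathbb EZ+N\zeta\big)\le e^{-N\zeta/(2J)}=N^{-4D2^B}.
$$
There are at most $(N+1)^{D2^B}D2^B\le N^{3D2^B}$ choices of $(\pi,t,m)$. With probability at least $1-1/N$, none of these deviations occurs. We may then take $\pi=\mu$, for which $Z=N\mu_t(m)$.

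(ii) Given the past, a sensor receives such a message in a given round with probability at most $2^BN^{-0.6}$. So (ii) fails with probability at most $ND^24^BN^{-1.2}\le D^2N^{-0.1}=o(1)$. ∎

Now fix an execution satisfying (i) and (ii). We use the following terms.

A *demand* of level $t$ is a pair $(t,G)$ with $G\subseteq\Sigma$ and $\mu_t(G)>0$. An *answer* to it is any element of $G$. Its *charge* is
$$
y=\big(-\log\mu_t(G)-a\big)^+ .
$$
Put $Y=0.8n$.

A *role* of level $t$ consists of inputs $m_1,\dots,m_{t-1}$ and an output $m$. Sensor $u$ can play this role if $F_{u,t}(m_1,\dots,m_{t-1})=m$. The role is *generic* if at least $N^{1/7}$ sensors can play it.

**Lemma 3.** *Let $(t,G)$ have charge $y<Y$. One can issue a sequence of fewer than $J$ demands of levels at most $t-r$, each determined by $(t,G)$ and the earlier answers, such that the following holds for all possible answers.*

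*(a) The charges of the issued demands sum to at most $y+a+3$.*

*(b) There are at most $2^r$ generic roles, one of which has level $t$ and output in $G$. Each input $m_s$ of these roles is an answer of level $s$ or the output of one of these roles of level $s$.*

*Proof.* Form a tree whose root has level $t$. A vertex of level $s>t-r$ is a *gate* and has one child of each level $1,\dots,s-1$. A vertex of level $s\le t-r$ is a *port* and has no children. There are at most $2^{r-1}$ gates and at most $J/2$ vertices.

Give each port of level $s$ an independent value with law $\mu_s$. At each gate of level $s$, apply $F_{u,s}$ to the values of the children, with an independent uniform $u$. The law of a value of level $s$ is then $\pi_s=\mu_s$ at ports and $\pi_s=\Phi_s(\pi)$ at gates.

*Comparison with the real execution.* We claim that $\mu_s$ is at most $c_s\pi_s$ plus a measure of mass $\epsilon_s$. Here $c_s=1$ and $\epsilon_s=0$ for $s\le t-r$, while for larger $s$
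$$
c_s=(1+1/J)\prod_{i<s}c_i,\qquad \epsilon_s\le2\sum_{i<s}\epsilon_i+2^B\zeta .
$$
Indeed, by induction the measure $\min(\mu_i,c_i\pi_i)$ has mass at least $1-\epsilon_i$ for $i<s$. The product of these measures differs from the product of the $\mu_i$ by a nonnegative measure of mass at most $\sum_{i<s}\epsilon_i$. Lemma 2(i) now gives the claim at level $s$.

Thus $c_t\le(1+1/J)^{2^{r-1}}\le2$ and $\epsilon_t\le3^r2^B\zeta\le N^{-0.9+o(1)}$. Write $\mu_t(G)=2^{-x}$. Since $x\le y+a\le(0.8+o(1))n$, we obtain
$$
\pi_t(G)\ge2^{-x-2}.
$$

*Fixing the values.* We fix the values one at a time, first at the ports and then at the gates in increasing order of level. Let $V$ be the probability that the root value lies in $G$ when the values fixed so far are kept and the rest are generated as above. Let $V(m)$ be the same probability after the next vertex is given value $m$. Then $V$ is the mean of $V(m)$ under the law of that vertex.

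Put $V'=(1-1/J)V$. Every choice will satisfy $V(m)\ge V'$. Because $(1-1/J)^{J/2}\ge1/2$, we have $V'\ge2^{-x-3}$ at every step. Also,
$$
\mathbb E\big[V(m)\mathbf 1\{V(m)\ge V'\}\big]\ge V-V'=V/J. \tag{4}
$$

*Ports.* At a port of level $s$, put $A_i=\{m:V(m)\ge2^iV'\}$ for $i=0,1,\dots$. At most $x+4\le n$ of these sets are nonempty. By (4),
$$
\sum_i2^{i+1}\mu_s(A_i)\ge1/J .
$$
So some $i$ has $\mu_s(A_i)\ge2^{-i}/(2Jn)=2^{-i-a}$. Take the smallest such $i$, issue the demand $(s,A_i)$, and use its answer as the value of the port. This demand has charge at most $i$.

Any answer multiplies $V$ by at least $2^i(1-1/J)$. Since $V$ never exceeds 1, the chosen indices sum to at most $x+3\le y+a+3$. This proves (a).

*Gates.* At a gate, (4) shows that $\{m:V(m)\ge V'\}$ has probability at least $V/J$. Choose its most likely element. The fraction of sensors that produce this element from the children's values is at least
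$$
2^{-B-x-3}/J\ge N^{-0.85-o(1)} .
$$
The corresponding role is therefore generic. When all values are fixed, $V$ is positive, so the root value lies in $G$. This proves (b). ∎

**Lemma 4.** *In an execution satisfying (i) and (ii), every sensor $v$ is imitated by a chamber of size at most $\Lambda^{\sqrt{1-\delta}+o(1)}$.*

*Proof.* Put
$$
\theta_t=\sqrt{2(D+1-t)},\qquad \beta=\kappa/\lambda=20(\log\lambda)/n .
$$
Call a demand of level $t$ *cheap* if its charge is at most $\theta_t$.

*Step 1: small sets that answer all cheap demands.* Let $\mathcal D$ consist of all singleton demands and all demands that can be obtained from them by repeated use of Lemma 3, with any answers. There are at most $D2^B$ singletons. One demand can issue at most $2^{JB}$ different demands, and levels strictly decrease. Hence
$$
|\mathcal D|\le D^22^{B+JBD},\qquad \ln|\mathcal D|\le2^{o(\lambda)} .
$$
A cheap demand $(t,G)$ has $\mu_t(G)\ge2^{-\theta_t-a}$. Draw $\lceil2^{\theta_t+a}\ln(2|\mathcal D|)\rceil$ independent samples from $\mu_t$. With probability at least $1/2$, they include an answer to every cheap demand of level $t$ in $\mathcal D$. Fix such a set $H_t$. Its elements have positive $\mu_t$-measure, and
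$$
|H_t|\le2^{\theta_t+o(\lambda)}. \tag{5}
$$

*Step 2: a closed list of roles.* Call a list of roles *closed* if every input $m_s$ of every role is the output of a role of level $s$ in the list. To *meet* a demand $(t,G)\in\mathcal D$ is to extend the current closed list to a closed list containing a role of level $t$ with output in $G$.

Suppose that for all $s<t$ the elements of $H_s$ are already outputs of level $s$. We meet a demand $(t,G)$ of charge $y$ recursively.

- If $y<Y$, follow Lemma 3. Answer each cheap issued demand from the appropriate $H_s$. Meet each other issued demand recursively, and use the resulting output as its answer. Then add the generic roles of Lemma 3(b).
- If $y\ge Y$, choose a sensor whose real round-$t$ message lies in $G$. Let $m_1,\dots,m_{t-1}$ be the messages it really received. Meet every $(s,\{m_s\})$ recursively. Then add this sensor's real role, reserved for that sensor.

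All demands that occur belong to $\mathcal D$. Starting from the empty list, for $t=1,\dots,D$, meet $(t,\{m\})$ for every $m\in H_t$ and for the message $m$ that $v$ really received in round $t$.

*Step 3: the size of one recursion.* Define $\varphi(z)=2^z$ for $0\le z\le2$ and $\varphi(z)=2z$ for $z\ge2$. This function is increasing and satisfies
$$
\varphi(z+h)\le2^h\varphi(z)\quad(h\ge0),\qquad
\sum_i\varphi(z_i)\le\varphi\Big(\sum_iz_i\Big)\quad(\text{all }z_i\ge1). \tag{6}
$$
The first inequality holds because $\log\varphi$ has slope at most 1. The second holds because $\varphi(z)\le2z$ for $z\ge1$, with equality for $z\ge2$.

Give a demand of level $t$ and charge $y$ the weight
$$
w_t(y)=\varphi(\bar y/\theta_t)\,2^{\beta\bar y},\qquad \bar y=\min(y,Y).
$$
This weight is nondecreasing in both $t$ and $y$. It satisfies $1\le w_t(y)\le2n\lambda^{16}=2^{o(\lambda)}$.

Consider the tree of recursive calls. If a call has $y<Y$, each child has some level $s\le t-r$ and charge greater than $\theta_s\ge\theta_t$. By Lemma 3(a) and (6), the total weight of the children is at most
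$$
\varphi\Big(\frac{y+a+3}{\theta_t}\Big)2^{\beta(y+a+3)}
\le2^{(a+3)(1/\theta_t+\beta)}\,w_t(y). \tag{7}
$$
If a call has $y\ge Y$, Lemma 2(ii) shows that at most one child has charge greater than $0.6n$. Since $2^{-0.2n\beta}=\lambda^{-4}\le D^{-2}$, the total weight of the children is at most
$$
w_t(Y)+Dw_t(0.6n)\le(1+1/D)\,w_t(y). \tag{8}
$$

Follow a path from a root call of level $t$. The factors from (8) have product at most $e$. The calls of type (7) have levels at most $t,t-r,t-2r,\dots$, so there are at most $1+D/r$ of them. The sum of $1/\theta_s$ over their levels is at most
$$
\frac1{\theta_t}+\frac1r\int_1^t\frac{ds}{\theta_s}\le1+\frac{\theta_1-\theta_t}{r}.
$$
With $p=1/(1+\kappa)$, the definition of $D$ gives
$$
\theta_1+\beta D\le\sqrt{1-\delta}\,\Big(\sqrt p+\frac{1-p}{2}\Big)\lambda\le\sqrt{1-\delta}\,\lambda. \tag{9}
$$
By (3) and (9), the product of all factors along the path is at most
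$$
2^{\theta_1-\theta_t+\beta D+o(\lambda)}. \tag{10}
$$

Divide the weight of each leaf by the product of the factors above it. By (7) and (8), these quotients sum to at most the weight of the root. Every leaf has weight at least 1, the depth is at most $D$, and each call adds at most $2^r$ roles. So (10), with a different $o(\lambda)$ term, also bounds the number of roles added by a root call of level $t$ and its descendants.

Combining (5), (9) and (10), the total number of roles is at most
$$
\sum_{t=1}^D(|H_t|+1)\,2^{\theta_1-\theta_t+\beta D+o(\lambda)}
\le2^{\theta_1+\beta D+o(\lambda)}\le\Lambda^{\sqrt{1-\delta}+o(1)} .
$$

*Step 4: assigning sensors.* Give each reserved role to its sensor, and require $v$ to hear its $D$ real messages. A sensor may receive several such requirements. They are compatible, because all of them are initial parts of its real history.

There are fewer than $\Lambda-1$ roles, and $\Lambda\le N^{1/8}$. Each generic role can be played by at least $N^{1/7}$ sensors. We can therefore assign the generic roles to distinct further sensors.

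Let $U$ consist of $v$ and all assigned sensors. Whenever a sensor in $U$ must hear $m_s$ in round $s$, let its contact be a sensor assigned to a role of level $s$ with output $m_s$. In all other rounds, let it hear itself. By induction on the round, every role receives its inputs and produces its output. This chamber imitates $v$. ∎

### A.1 Proof of Theorem 1

Markov's inequality applied to the square root of the likelihood ratio, or of its reciprocal, bounds both error probabilities of the test in Step 1 by $2^{-c\ell}\le2^{-2k-9}$.

Fix the contacts, a run and a sensor $v$. If $v$ alarms, trace its word backwards. In a copy round the word came either from its current holder or from that holder's contact. In a merge round we follow both. This gives a binary tree with $2^{k+1}-1$ branches, each containing at most $k+3$ copy rounds. Its $2^k$ leaves are positive sensors. They are distinct because their labels are distinct.

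Given the contacts, there are at most $2^{(2k+6)2^k}$ possible sets of leaves. Under $\mathbb P_\infty$, the run therefore makes $v$ alarm with probability at most
$$
2^{(2k+6)2^k}\,2^{-(2k+9)2^k}=8^{-2^k}\le\gamma^{-2}.
$$
At most one run ends in each round. Hence $\mathbb P_\infty(T\le2\gamma)\le2N/\gamma\le1/2$, and $\mathrm{ARL}\ge\gamma$. ∎

### A.2 Proof of Theorem 2

Consider a run that starts after round $\nu$. Let $q_w$ be the fraction of sensors holding the word $w$, and let $Q=\sum_wq_w$. When the labels are drawn, all $q_w$ have the same mean, which is at least $\frac34\,2^{-k}/\Lambda$. In later rounds the conditional means of the new fractions are
$$
q_w(2-Q)\ \text{ in a copy round},\qquad 2q_{w0}q_{w1}\ \text{ in a merge round}. \tag{11}
$$
In each case the new value of $Nq_w$ is a sum of conditionally independent indicators.

Put $\eta=\Lambda^{-2}$. Suppose that the mean of a fraction is at least $\Lambda^{-3}$. Since $N\ge\Lambda^8$, Chernoff's bound shows that its relative error exceeds $\eta$ with probability at most $2e^{-\Lambda/3}$. The run involves at most $R2^k$ fractions. With probability $1-o(1)$, every fraction whose mean is at least $\Lambda^{-3}$ therefore has relative error at most $\eta$. On this event we prove the following by induction over the run.

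*Balance.* Let $\omega=\ln(\max_wq_w/\min_wq_w)$, over words of the current length. By (11), a copy round increases $\omega$ by at most $3\eta$, and a merge round changes it to at most $2\omega+3\eta$. Hence $\omega\le3\eta R2^k=o(1)$ throughout.

*Copying.* Suppose that $Q\ge2^{-j-1}$. This holds with $j=k$ when the labels are drawn. A copy round changes $Q$ to at least $(1-\eta)\psi(Q)$, where $\psi(Q)=1-(1-Q)^2$ is increasing and concave. After $j+2$ copy rounds,
$$
Q\ge(1-\eta)^{j+2}\Big(1-(1-2^{-j-1})^{2^{j+2}}\Big)\ge(1-\eta)^{j+2}(1-e^{-2})\ge\tfrac34 .
$$

*Merging.* If the words have length $j$ and $Q\ge3/4$, the total fraction after a merge round is at least
$$
(1-\eta)\,2^{j}\big(\tfrac34e^{-\omega}2^{-j}\big)^2\ge2^{-j-1}.
$$

These bounds keep every mean in (11) above a constant multiple of $4^{-k}$, and hence above $\Lambda^{-3}$. This closes the induction.

At the end of Step 2, at least three quarters of the sensors hold the word of length zero. Sensor $v$ fails to obtain it in Step 3 with probability at most $4^{-k}$. So the run makes $v$ alarm with probability $1-o(1)$.

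Every interval of $R+\lceil R/M\rceil$ rounds contains a complete run. Runs in disjoint intervals after $\nu$ are independent of each other and of $\mathcal F_\nu$. Therefore
$$
\mathbb E[(T_v-\nu)^+\mid\mathcal F_\nu]\le\frac{R+\lceil R/M\rceil}{1-o(1)}
=\Big(1+\frac1M+o(1)\Big)\frac{\lambda^2}{2}. \qquad\blacksquare
$$

### A.3 Proof of Theorem 3

Fix $\delta\in(0,1)$. By Lemmas 2 and 4, the chamber hypothesis of Lemma 1 holds with $\varepsilon=o(1)$ and $K=\Lambda^{\sqrt{1-\delta}+o(1)}$. Since $D\ln N=\Lambda^{o(1)}$, we have $20KD\ln N\le\Lambda$ for large $\gamma$. Lemma 1 gives
$$
\mathrm{EDD}\ge(1-o(1))D=(1-\delta-o(1))\frac{\lambda^2}{2(1+\kappa)} .
$$
Letting $\delta\downarrow0$ proves the theorem. ∎

For the first part of Corollary 1, we have $M\to\infty$ and $\kappa\to0$. For the second part, we have $M\ge1$ and $\kappa\le\frac52\log\lambda$.

### A.4 Proof of Proposition 1

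(a) For each round of the window and each message sent in that round, choose one sensor that sent it. Let $U$ consist of these representatives and $v$. Redirect every contact of a sensor in $U$ to the representative of the message that it really received. By induction on the round, all sensors in $U$ keep their real histories.

Thus the chamber hypothesis of Lemma 1 holds with $\varepsilon=0$ and $K=2D2^B$. Put $z=\sqrt{\Lambda/(40\cdot2^B\ln N)}$. If $z\ge1$, take $D=\lfloor z\rfloor$ to get $\mathrm{EDD}\ge D/2\ge z/4$. If $z<1$, use $\mathrm{EDD}\ge1$. Since $4\sqrt{40}<26$, the bound follows.

(b) Put $C_D=\{v\}$ and $C_{t-1}=C_t\cup\{\sigma(u,t):u\in C_t\}$. In round $t$, keep the contacts of the sensors in $C_t$ and let the other sensors in $C_0$ hear themselves. This chamber imitates $v$ and has size at most $2^D$. Lemma 1 does not restrict the message alphabet. Applying it with $D=\lfloor(1-\delta)\lambda\rfloor$ and letting $\delta\downarrow0$ gives the lower bound.

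For the upper bound, start a test in every round $s$. For $d=\lceil\log(4\Lambda/I)\rceil$ rounds, the sensors forward all pairs $(u,L(x_u^s))$ that they know. A sensor alarms if the sum over the distinct $u$ known to it is at least $2\Lambda$. Under $\mathbb P_\infty$ this has probability at most $\gamma^{-2}$, so $\mathrm{ARL}\ge\gamma$ as in Section A.1.

After the change, the sum has $2^d$ distinct terms, except with probability at most $4^d/N=o(1)$. By the law of large numbers it then exceeds $2\Lambda$ with probability $1-o(1)$. Tests in disjoint intervals are independent, so $\mathrm{EDD}\le(1+o(1))d=(1+o(1))\lambda$. ∎
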